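# Warm Restarts Can Improve the Convergence Rate of Stochastic Gradient Descent on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Warm restarts are usually justified as a way to leave poor local minima. We show that they can improve the convergence rate of stochastic gradient descent (SGD) on a fixed convex problem, when step sizes are predetermined and at most $1/L$. For every continuous non-constant cycle shape, we construct two finite-dimensional $L$-smooth convex problems. The first has additive Gaussian noise in all coordinates but one. There, tuned restarts followed by a final decay reach an expected error of $O(1/N)$ in $N$ steps, while every non-increasing schedule has error at least $N^{-1/2-o(1)}$. The second satisfies the Polyak–Łojasiewicz (PL) condition and has bounded, state-dependent noise. There, repeating one tuned cycle gives linear convergence, while every non-increasing schedule has error $\Omega(1/N)$. The upper bounds hold from every initial point. The lower bounds hold for the last iterate from an open set of initial points, and they extend to all schedules that contain no approximate copy of the given cycles. In particular, neither sine nor cosine restarts dominate the other.

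**Keywords:** stochastic gradient descent; warm restarts; sine step size; lower bounds

**MSC:** 90C15; 90C25

## 1. Introduction

In SGD with warm restarts, the step size decays over a cycle and is then reset, while the iterate is kept. The technique was popularized by Loshchilov and Hutter [2] and is related to cyclical learning rates [3]. Soheil Shamaee and Fathi Hafshejani [1] proposed a sine-shaped cycle and reported better test accuracy than with constant, polynomial, and stagewise step sizes. Their analysis, like that of the cosine step size in [4], concerns a single cycle, and they attribute the value of restarting to the escape from local minima. Two questions remain. Can restarts be faster than every decaying schedule when there is nothing to escape from? Can the shape of the cycle, such as sine or cosine, change the rate of convergence?

Worst-case theory gives little reason to expect either effect. Non-monotone schedules accelerate gradient descent on convex functions [5,6], and related schedules help SGD when the noise is small [7], but these results use steps longer than $1/L$. Grimmer and Shen [8] computed the exact worst case of short-step SGD on smooth convex functions. They proved that in high dimension the minimax optimal schedule is decreasing, unless the noise is very small. Decreasing schedules attain $O(1/\sqrt N)$ on all smooth convex problems [8,9] and $O(1/N)$ under the PL condition [10]. Upper bounds for restart schemes under Łojasiewicz inequalities are given in [11].

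Experiments, however, compare tuned schedules on one problem. In this setting, Ozgul et al. [12] proved that decay can be exponentially faster than any small constant step size on non-convex functions. We are not aware of an earlier convex problem on which short-step restarts have a better rate than all decaying schedules.

Our construction builds on two known ideas. Gradient noise makes SGD drift along a set of minimizers [13,14], an effect illustrated for cyclical learning rates in [15]. In physics, an oscillating temperature can produce directed motion in an asymmetric periodic potential [16]. We show that, within the convex class, the direction of the drift can be made to depend on the shape of the schedule.

### Contribution

For any continuous non-constant cycle shape, we prove the following results. The lower bounds concern the last iterate, an open set of initial points, and predetermined steps in $[0,1/L]$. These steps may be tuned to the problem, the initial point, and the horizon.

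- On a smooth convex problem with additive, degenerate Gaussian noise, restarts with a final decay attain $O(1/N)$, while non-increasing schedules cannot beat $N^{-1/2-o(1)}$. For the squared distance to the solution set, the bounds are $O(1/N)$ and $N^{-o(1)}$ (Theorem 1).
- On a smooth convex PL problem with bounded, state-dependent noise, repeating one cycle gives linear convergence, while non-increasing schedules have error $\Omega(1/N)$ (Theorem 2).
- The problems can be chosen so that the lower bounds hold for every schedule that does not imitate the given shape. Thus, sine restarts can have a better rate than cosine restarts with any peak and cycle length, and conversely (Corollary 1).

Section 2 describes the schedules and constructs the objective function. Section 3 proves the rates without and with the PL condition. Section 4 discusses consequences and limitations, and Section 5 concludes.

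We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first unit vector, and $|v|=\sum_jv_j$ for $v\in\mathbb R^m_+$. The letters $c,C$ denote positive constants that depend only on the data $(h,k,\delta)$ introduced below. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may also depend on the objective and the initial point, but never on $N$ or on a competing schedule.

## 2. Problem Formulation and Methodology

We minimize $f:\mathbb R^d\to\mathbb R$ by the iteration
$$x_{t+1}=x_t-\eta_tg_t,\qquad t=0,\dots,N-1,$$
and consider the following assumptions.

*A*1: $f$ is convex, $\nabla f$ is $L$-Lipschitz, and the set $X^*$ of minimizers is nonempty. The minimum value is $f^*$.

*A*2: For some $\mu>0$ and all $x$, $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$.

*A*3: Conditionally on the past, $\mathbb E_tg_t=\nabla f(x_t)$ and $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

We normalize $L=1$. A *schedule* is a deterministic sequence of steps in $[0,1]$.

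### 2.1. Step Size Profiles

A *profile* is a continuous function $h:[0,1]\to[0,1]$ that is not identically zero. The cycle with length $T$ and peak parameter $\bar\eta$ consists of the steps $\bar\eta\,h(t/T)$, $t=1,\dots,T$. The sine profile of [1] and the cosine profile of [2] are
$$2\sin^2\frac{\pi(1-u)}4\qquad\text{and}\qquad\cos^2\frac{\pi u}2 .$$

The *signature* of a nonzero block of consecutive steps $\eta_p,\dots,\eta_{q-1}$ is the piecewise linear function on $[0,1]$ through the points
$$\left(\frac{\sum_{p\le i<r}\eta_i}{\sum_{p\le i<q}\eta_i},\ \frac{\sum_{p\le i<r}\eta_i^2}{\sum_{p\le i<q}\eta_i^2}\right),\qquad p\le r\le q .$$
Its slopes are proportional to the steps. By Riemann sums, the signature of one cycle converges uniformly, as $T\to\infty$, to the continuous function $Q_h$ given by
$$Q_h(H(u))=\frac{\int_0^uh^2}{\int_0^1h^2},\qquad H(u)=\frac{\int_0^uh}{\int_0^1h}.$$
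Extend it by $Q_h(s+1)=Q_h(s)+1$. The limiting signature of $k$ cycles is then $Q_{h,k}(s)=Q_h(ks)/k$.

**Definition 1.** Given an integer $k\ge3$ and $\delta>0$, a schedule *imitates* $h$ if one of its blocks has a signature within $\delta$ of $Q_{h,k}$ in the uniform norm. The set of all other schedules is denoted by $\mathcal S=\mathcal S(h,k,\delta)$.

Every tail of a schedule in $\mathcal S$ belongs to $\mathcal S$. The next lemma shows that $\mathcal S$ contains the usual competitors.

**Lemma 1.** *Let $h$ be non-constant. Each of the following families is contained in $\mathcal S$ when $\delta$ is small enough.*

*(i) Schedules made of at most $k/3$ monotone pieces.*

*(ii) Identical cycles of a fixed profile $\tilde h\ne h$, with any peak and length, followed by any non-increasing sequence. Here both profiles are assumed to decrease strictly from $1$ to $0$.*

**Proof.** (i) The signature of any block is convex or concave on an interval of length at least $3/k$, and hence on some interval $[i/k,(i+2)/k]$. There, $Q_{h,k}$ agrees with the identity at both endpoints and at the midpoint. It is not the identity, since $h$ is continuous and non-constant. It is therefore neither convex nor concave, and it has a positive distance from these two closed classes.

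(ii) Suppose that a sequence of signatures from this family converges to $Q_{h,k}$. Each signature is concave on every interval with no cycle end in its interior. The limit has convex corners at $1/k$ and $2/k$, so there are cycle ends tending to both points. Between them lie $p\ge1$ complete cycles, whose joint signature tends to the strictly concave function $Q_h$.

If $p\ge2$, this signature fixes the point $\lfloor p/2\rfloor/p\in[1/3,1/2]$, whereas $Q_h(s)>s$ on that interval. Thus $p=1$ eventually. Since $Q_h$ is not piecewise linear, the cycle lengths tend to infinity, and $Q_{\tilde h}=Q_h$. But $Q_h$ determines $h$: we have $h(u)=Q_h'(H(u))/Q_h'(0)$, and $u$ is proportional to $\int_0^{H(u)}ds/Q_h'(s)$. This contradicts $\tilde h\neq h$. □

From now on, $h$, $k$, and $\delta$ are fixed.

### 2.2. Algorithm

With the sine profile and no final stage, Algorithm 1 is the method of [1].

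**Algorithm 1** SGD with Warm Restarts and Profile $h$

> **Input:** initial point $x$, peak $\bar\eta$, cycle length $T$, number of cycles $l$.
> **for** $i=1,\dots,l$ and $t=1,\dots,T$ **do** one SGD step of size $\bar\eta\,h(t/T)$.
> **Optional final stage:** continue with a non-increasing sequence of steps.
> **Return** the last iterate.

### 2.3. Detecting the Profile

For $m\ge2$, put $\lambda=m^{-3}$ and $\Lambda=\lambda\operatorname{diag}(1,\dots,m)$. To a schedule we associate the vectors $v_t\in\mathbb R^m_+$ given by
$$v_0=0,\qquad v_{t+1,j}=(1-j\lambda\eta_t)^2v_{t,j}+\eta_t^2 .\tag{1}$$
These are the coordinate variances of SGD on a quadratic with Hessian $\Lambda$ and standard Gaussian noise. Their limits under warm restarts are described by the positive, continuous, $1$-periodic functions
$$\bar v_j(s)=\int_{-\infty}^se^{-2j(s-r)}\,dQ_h(r).$$
Let $\mathcal U$ be the relatively open cone of all $v\in\mathbb R_+^m$ such that $v_1>0$ and, for some $s$,
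$$\left|\frac{v_j}{v_1}-\frac{\bar v_j(s)}{\bar v_1(s)}\right|<\frac1m\qquad\text{for all }j\le m .$$
The next lemma shows that the variances identify the profile.

**Lemma 2.** *If $m$ is large enough, then $e_1\notin\mathcal U$, and $v_t\notin\mathcal U$ for every schedule in $\mathcal S$ and every $t$.*

**Proof.** The first claim holds when $1/m<\min_s\bar v_2(s)/\bar v_1(s)$. Suppose that the second fails along a sequence $m\to\infty$. Passing to a subsequence, we may assume that the corresponding phases converge to some $s\in[0,1]$. For $i<t$, define
$$\alpha_i=\lambda\sum_{i<r<t}\eta_r,\qquad y_i=\prod_{i<r<t}(1-\lambda\eta_r)^2 .$$
Let $\nu_m$ be the probability measure on $[0,1]$ that gives mass $\eta_i^2y_i/v_{t,1}$ to $y_i$.

For fixed $j\ge2$, the product $\prod_{i<r<t}(1-j\lambda\eta_r)^2$ lies between $y_i^{j+\tau}$ and $y_i^j$, where $\tau=\tau(j,m)\to0$. Since $0\le y^{j-1}-y^{j-1+\tau}\le\tau$ on $[0,1]$,
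$$\int y^{j-1}d\nu_m=\frac{v_{t,j}}{v_{t,1}}+o(1)\longrightarrow\frac{\bar v_j(s)}{\bar v_1(s)} .$$
These limits are the moments of the image of $e^{-2(s-r)}dQ_h(r)/\bar v_1(s)$, $r\le s$, under $r\mapsto e^{-2(s-r)}$. Hence $\nu_m$ converges weakly to this measure, which has no atoms.

Integrate $y^{-1}\mathbf 1\{y\ge e^{-2\alpha}\}$ and use $-\frac12\ln y_i=(1+O(\lambda))\alpha_i$. This gives
$$\frac{\bar v_1(s)}{v_{t,1}}\sum_{i:\,\alpha_i\le\alpha}\eta_i^2\longrightarrow Q_h(s)-Q_h(s-\alpha).\tag{2}$$
The convergence is uniform for bounded $\alpha$, because both sides are monotone and the limit is continuous.

By (2), some $\alpha_i$ exceeds $s+k$ for large $m$. Consecutive $\alpha_i$ differ by at most $\lambda$. Consider the block $\{i:s<\alpha_i\le s+k\}$. By (2), the vertex of its signature after step $i$ is
$$\left(\frac{s+k-\alpha_i}k,\ \frac{Q_h(s+k-\alpha_i)}k\right)+o(1),$$
uniformly in $i$. The signature thus tends to $Q_{h,k}$, which contradicts membership in $\mathcal S$. □

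We fix such an $m$. For a continuous $\Psi:\mathbb R^m\to\mathbb R$ that is homogeneous of degree two, and a standard Gaussian vector $\zeta$, define
$$G_\Psi(v)=\mathbb E\,\Psi(\sqrt{v_1}\zeta_1,\dots,\sqrt{v_m}\zeta_m).$$
This function is continuous and homogeneous of degree one.

**Lemma 3.** *Let $\Psi$ range over the functions $\|a\|^2P(a_1^2/\|a\|^2,\dots,a_m^2/\|a\|^2)$, where $P$ is a polynomial. Then the functions $G_\Psi$ are dense among the continuous functions on the simplex $\{v\in\mathbb R^m_+:|v|=1\}$.*

**Proof.** On the simplex, $|G_\Psi|\le\max_{\|a\|=1}|\Psi(a)|$. By the Weierstrass theorem, we may therefore allow every continuous $\Psi$ that is homogeneous of degree two and even in each coordinate.

Let $\ell(r)=r^2\ln r^2$. For a vector $p$ with positive entries, put
$$\Psi_p(a)=2^{-m}\sum_{\varsigma\in\{\pm1\}^m}\ell\Big(\sum_j\varsigma_j\sqrt{p_j}\,a_j\Big)-\sum_jp_j\ell(a_j).$$
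The logarithmic terms produced by rescaling $a$ cancel, so $\Psi_p$ is admissible. A direct calculation gives
$$G_{\Psi_p}(v)=\langle p,v\rangle\ln\langle p,v\rangle-\sum_jp_jv_j\ln v_j .$$
Suppose that a signed measure on the simplex annihilates all these functions. Differentiating in $p$ at $(1,\dots,1)$ shows that it annihilates every monomial in $v$ of degree at least two. Since $|v|^2=1$, it annihilates every polynomial, so it is zero. The Hahn–Banach theorem completes the proof. □

A cycle of $h$ is called *standard* if its steps sum to $1/\lambda$. For large $T$, its steps are at most $C/T$, and the sum $q_T$ of their squares satisfies $1/(\lambda^2T)\le q_T\le C/T$.

**Lemma 4.** *There are a function $\Psi$ as in Lemma 3 and integers $T_0,n_0$ such that $G=G_\Psi$ has the following properties.*

*(i) $G(v_t)\le-|v_t|$ for every schedule in $\mathcal S$ and every $t$. Moreover, $\Psi(e_1)\le-1$.*

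*(ii) For repeated standard cycles of length $T\ge T_0$, all steps are at most $1/2$, and $G(v_t)\ge|v_t|$ for $t\ge n_0T$.*

**Proof.** The curve $\bar v(s)/|\bar v(s)|$ is a compact subset of $\mathcal U$. Take a continuous function on the simplex that equals $2$ on this curve and $-2$ outside $\mathcal U$. By Lemma 3, some $G$ approximates it with error less than $1$. Lemma 2 and the identity $G(e_1)=\Psi(e_1)$ give (i).

For (ii), let $s_t=\lambda\sum_{i<t}\eta_i$. As $T\to\infty$, the distribution function of the measure with masses $\eta_i^2/q_T$ at $s_{i+1}$ tends to $Q_h$, uniformly on $[0,\infty)$. The product $\prod_{i<r<t}(1-j\lambda\eta_r)^2$ is at most $e^{-2j(s_t-s_{i+1})}$, and is asymptotic to it when $s_t-s_{i+1}$ is bounded. Hence
$$\limsup_{T\to\infty}\ \sup_{t\ge nT}\|v_t/q_T-\bar v(s_t)\|\le Ce^{-2n}.$$
Since $G(v)>|v|$ on the compact curve $\bar v$, (ii) follows by continuity and homogeneity. □

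### 2.4. The Objective Function

Write $x=(a,z)\in\mathbb R^m\times\mathbb R$. Fix a smooth, compactly supported function $\kappa$ with $\kappa(z)=z$ on $[-2,2]$, and put
$$\chi(a)=\frac{\|a\|^2}{1+\|a\|^2},\qquad\tilde\Psi(a)=\frac{\Psi(a)}{1+\|a\|^2},\qquad\omega(z)=(|z|-1)_+ .$$
For $\varepsilon>0$, define
$$f(a,z)=\tfrac12\langle a,\Lambda a\rangle+\varepsilon\kappa(z)\tilde\Psi(a)+\varepsilon^{3/2}\kappa(z)^2\chi(a)+V(z),\qquad V=\tfrac14\omega^2+\phi .\tag{3}$$
In Section 3.2 we take $\phi=0$. In Section 3.1 we take $\phi=0$ on $(-\infty,0]$ and
$$\phi'(z)=\frac\varepsilon8\exp(-e^{1/z}),\qquad z>0 .\tag{4}$$
In both cases, $\phi'$ and $\phi''$ lie in $[0,\varepsilon/8]$. The number $\varepsilon$ is chosen last, small enough in terms of the constants $c,C$.

The second term of (3) pushes $z$ down under warm restarts and up under schedules in $\mathcal S$. The third term preserves convexity.

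**Lemma 5.** *For small $\varepsilon$, the function $f$ satisfies A1 with $L=1$, $f^*=0$, and $f\ge\frac\lambda4\|a\|^2+V(z)$. Its gradient has the form $(\Lambda a+e(x),\,V'(z)+\varepsilon F(x))$, where*
$$\|e(x)\|\le C\varepsilon\|a\|,\qquad|F(x)|\le C\chi(a),\tag{5}$$
$$|F(x)-\Psi(a)|\le C(\sqrt\varepsilon+\|a\|^2)\|a\|^2\qquad\text{if }|z|\le2 .\tag{6}$$
*For $\eta\in[0,1]$, the point $(a^+,z^+)=x-\eta\nabla f(x)$ satisfies*
$$(1-\tfrac\eta2)\|a\|\le\|a^+\|\le(1-\tfrac{3\lambda\eta}4)\|a\|,\qquad\omega(z^+)\le(1-\tfrac\eta2)\omega(z)+C\varepsilon\eta\chi(a),\tag{7}$$
$$\|a^+\|^2+\omega(z^+)^2\le(1-\tfrac{\lambda\eta}2)\big(\|a\|^2+\omega(z)^2\big),\tag{8}$$
$$z\ge y\ \Longrightarrow\ z^+\ge y-\eta V'(y)-\varepsilon\eta F(x).\tag{9}$$
*Statement (9) also holds with both inequalities reversed.*

**Proof.** The functions $\tilde\Psi$ and $\chi$ are bounded by $C\chi$ in absolute value. Their gradients are Lipschitz and bounded by $C\sqrt\chi$. This gives (5), (6), and the lower bound on $f$. Almost everywhere, the Hessian satisfies
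$$\nabla^2_{aa}f\succeq\tfrac\lambda2I,\qquad\|\nabla^2_{az}f\|^2\le C\varepsilon^2\chi,\qquad\partial_z^2f\ge2\varepsilon^{3/2}\chi .$$
For $|z|>2$, the last bound follows from $\partial_z^2f\ge\frac12-C\varepsilon$. By the Schur complement criterion, the Hessian is positive semidefinite for small $\varepsilon$. Its norm is at most $\frac12+C\varepsilon\le1$.

The map $z\mapsto z-\eta V'(z)$ is non-decreasing, which gives (9). It multiplies $\omega$ by at most $1-\eta/2$. Together with (5) and $m\lambda\le1/4$, this gives (7). Finally, Jensen's inequality and $\chi\le\|a\|$ give $\omega(z^+)^2\le(1-\eta/2)\omega(z)^2+C\varepsilon^2\eta\|a\|^2$, and (8) follows. □

The noise will act only on $a$. By (7), the slab $|z|\le2$ is then invariant. It is entered once $\sum\eta_t$ exceeds a number depending only on $z_0$.

## 3. Convergence

This section first estimates the accumulated force on $z$ and then derives the two theorems. For $s\le t$, put
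$$A(s,t)=\sum_{i=s}^{t-1}\eta_i|v_i|,\qquad D(s,t)=\sum_{i=s}^{t-1}\eta_i^2 .$$
Suppose that all steps are at most $\theta\le1$. Then (1) gives $v_{i,j}\le v_{i,1}\le\theta/\lambda$ and
$$\lambda\eta_iv_{i,1}\le v_{i,1}-v_{i+1,1}+\eta_i^2\le2\lambda\eta_iv_{i,1}.$$
Summing and using $\lambda\le1/8$, we obtain
$$4D(s,t)-C\theta\le A(s,t)\le C(D(s,t)+\theta).\tag{10}$$

Let $\zeta_t$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $\xi_t$ be the projection of $\zeta_t$ onto the centered ball of radius $K\in[1,\infty]$, and define
$$b_0=0,\qquad b_{t+1}=(I-\eta_t\Lambda)b_t-\eta_t\xi_t .$$
Then $\mathbb E\|b_t\|^2\le|v_t|$ and $\mathbb E\|b_t\|^4\le C|v_t|^2$. We use the Maurey–Pisier inequality [17]: a locally Lipschitz, integrable function $Y$ of a standard Gaussian vector satisfies
$$\mathbb E(Y-\mathbb EY)^4\le3(\pi/2)^4\,\mathbb E\|\nabla Y\|^4 .\tag{11}$$

**Lemma 6.** *There are constants $\gamma>0$ and $K_0<\infty$ with the following property. Let $K\ge K_0$, let the steps be at most $\theta\le1$, and fix $t$ and $\beta>0$. Outside an event of probability at most $C\theta^2/\beta^2$, all sequences $u_i\in\mathbb R^m$ and $F_i\in\mathbb R$ with*
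$$\|u_{i+1}-(I-\eta_i\Lambda)u_i+\eta_i\xi_i\|\le\gamma\eta_i(\|u_i\|+\eta_i),\qquad|F_i-\Psi(u_i)|\le\gamma\|u_i\|^2\tag{12}$$
*for $i<t$ satisfy, for every $s\le t$,*
$$\Big|\sum_{i=s}^{t-1}\eta_i\big(F_i-G(v_i)\big)\Big|\le\tfrac12A(s,t)+C\big(\|u_s-b_s\|^2+\theta+\beta\big).$$

**Proof.** In this proof, $C$ does not depend on $\gamma$ or $K$. Sums over $i$ run from $s$ to $t-1$, and $A=A(s,t)$.

*Comparison with $b_i$.* Let $d_i=\|u_i-b_i\|$ and $\gamma\le\lambda/2$. Then
$$d_{i+1}\le(1-\lambda\eta_i/2)d_i+\gamma\eta_i(\|b_i\|+\eta_i).$$
Squaring with Jensen's inequality and summing gives
$$\sum\eta_id_i^2\le Cd_s^2+C\gamma^2\Big(\sum\eta_i\|b_i\|^2+D(s,t)\Big).$$
Since $|F_i-\Psi(b_i)|\le C\gamma\|b_i\|^2+Cd_i^2/\gamma$, it follows that
$$\sum\eta_i|F_i-\Psi(b_i)|\le C\gamma\Big(\sum\eta_i\|b_i\|^2+D(s,t)\Big)+Cd_s^2/\gamma .\tag{13}$$

*Mean.* Let $b_i^\infty$ denote the process with $K=\infty$. The vectors $\xi_r-\zeta_r$ are independent and centered, with covariance $\tau_K^2I$, where $\tau_K\to0$. Thus $\mathbb E\|b_i-b_i^\infty\|^2=\tau_K^2|v_i|$. For $K\ge K_0(\gamma)$, this gives
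$$|\mathbb E\Psi(b_i)-G(v_i)|\le\gamma|v_i| .\tag{14}$$

*Fluctuations.* Let $\Theta$ be $\|\cdot\|^2$ or the non-negative function $\Psi+C\|\cdot\|^2$, and put $Y_s=\sum\eta_i\Theta(b_i)$. Let $P_{ri}=\prod_{r<q<i}(1-\lambda\eta_q)$ for $r<i$, and $P_{ri}=0$ otherwise. By telescoping, $\sum_i\eta_iP_{ri}$ and $\sum_r\eta_rP_{ri}$ are at most $1/\lambda$. Projections are $1$-Lipschitz, so the Cauchy–Schwarz inequality gives
$$\|\nabla_\zeta Y_s\|^2\le C\sum_r\eta_r^2\Big(\sum_i\eta_iP_{ri}\|b_i\|\Big)^2\le C\theta\sum_i\eta_i\|b_i\|^2 .$$
By (11) and Minkowski's inequality, $\mathbb E(Y_s-\mathbb EY_s)^4\le C\theta^2A^2$.

Group the indices $s$ by the value $j=\lfloor A(s,t)/\beta\rfloor$. At the first and last index of group $j$,
$$\mathbb P\big(|Y_s-\mathbb EY_s|>(\gamma j+1)\beta\big)\le\frac{C\theta^2(j+1)^2}{\beta^2(\gamma j+1)^4}.$$
These probabilities sum to at most $C_\gamma\theta^2/\beta^2$. The sequence $Y_s$ is monotone, and $\mathbb EY_s$ varies by at most $C\beta$ within a group. Outside the exceptional event, therefore, $|Y_s-\mathbb EY_s|\le\gamma A+C\beta$ for all $s$ and both choices of $\Theta$.

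Together with (10), (13), and (14), this bounds the sum in the lemma by $C\gamma A+C_\gamma(d_s^2+\theta+\beta)$. It remains to fix $\gamma$ with $C\gamma\le1/2$. □

Whenever a lemma is applied from an intermediate time, we condition on the past and restart $v_t$ and $b_t$ from zero.

### 3.1. Convergence Without the PL Condition

Let $\phi$ be given by (4), so that $X^*=\{0\}\times[-1,0]$. Take $K=\infty$ and
$$g_t=\nabla f(x_t)+(\zeta_t,0).\tag{15}$$
Assumption A3 holds, and $g_t$ is the gradient of the smooth convex sample loss $f(x)+\langle\zeta_t,a\rangle$. We first specialize Lemma 6 to small steps.

**Lemma 7.** *Suppose that the steps are at most $\theta$, that $\theta\le\beta\le\varepsilon$, and that $D(0,N)\le M$. With probability at least $1-C(1+M)\theta^2/\beta^6$, the following hold.*

*(i) $\|a_t\|\le\|a_0\|\prod_{i<t}(1-\lambda\eta_i/2)+\beta/2$ for all $t\le N$.*

*(ii) If $\|a_0\|\le\beta$ and $|z_0|\le2$, then for all $s\le N$,*
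$$\Big|\sum_{i=s}^{N-1}\eta_i\big(F(x_i)-G(v_i)\big)\Big|\le\tfrac12A(s,N)+C\beta .$$

**Proof.** We have $\mathbb E_t\|b_{t+1}\|^6\le\|b_t\|^6+C(\eta_t^2\|b_t\|^4+\eta_t^6)$ and $\mathbb E\|b_t\|^4\le C\theta^2$. Stopping when $\|b_t\|$ first exceeds $\beta/4$ gives
$$\mathbb P\big(\max_{t\le N}\|b_t\|>\beta/4\big)\le CM\theta^2/\beta^6 .$$
By (5), the distances $d_t=\|a_t-b_t\|$ satisfy
$$d_{t+1}\le(1-\lambda\eta_t/2)d_t+(\lambda\eta_t/2)\|b_t\|.$$
This proves (i). In case (ii), $\|a_t\|$ and $d_t$ are at most $2\beta$. By (5) and (6), condition (12) holds with $u_t=a_t$ and $F_t=F(x_t)$, so Lemma 6 applies. □

The next lemma describes the iteration without noise. Put $R=e^{24/\varepsilon}$ and
$$B=\{(a,z):\|a\|\le1,\ 1/2\le z\le2\}.$$

**Lemma 8.** *Run gradient descent with any schedule from a point of $B$ or of $\{Re_1\}\times[-2,2]$. At every time $t$, either $\|a_t\|>1$ or $z_t\ge\frac14\exp\big(-\frac\varepsilon4\sum_{i<t}\eta_i\big)$.*

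**Proof.** Let $\hat z_t=\min\{z_t,1\}$ and $\Pi_t=\prod_{i<t}(1-\varepsilon\eta_i/8)$. Suppose first that $x_0\in B$. By (7), $\|a_t\|\le\Pi_t$ and $\sum_t\eta_t\|a_t\|\le C$. While $\hat z_t\ge0$, (9) gives
$$\hat z_{t+1}\ge(1-\varepsilon\eta_t/8)\hat z_t-C\varepsilon\eta_t\|a_t\|^2 .$$
Dividing by $\Pi_{t+1}$ and summing shows inductively that $\hat z_t/\Pi_t\ge\frac12-C\varepsilon\ge\frac14$. This proves the claim in the first case.

Suppose now that $a_0=Re_1$. Since $f$ is even in each $a_j$, we have $a_t=r_te_1$, with $r_{t+1}\ge(1-2\lambda\eta_t)r_t\ge e^{-\eta_t}r_t$. While $r_t>1$, Lemma 4(i) gives
$$F(x_t)=\chi(a_t)\big(\Psi(e_1)+2\sqrt\varepsilon z_t\big)\le-\tfrac14 .$$
By (9), $\hat z_{t+1}\ge\min\{1,\hat z_t+\varepsilon\eta_t/8\}$. When $r_t\le1$ for the first time, the steps sum to at least $24/\varepsilon$. Hence $\hat z_t=1$ and $x_t\in B$, and the first case applies from then on. □

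**Theorem 1.** *For the problem (3), (4), (15), which satisfies A1 and A3, the following hold as $N\to\infty$.*

*(a) Run Algorithm 1 with $l=\lfloor N/(2T)\rfloor$ standard cycles of length $T=\lfloor\sqrt{\varepsilon N}\rfloor$ and the final steps $\eta_{lT+j}=4/(\lambda(T+j))$. For every $x_0$,*
$$\mathbb Ef(x_N)-f^*=O(1/N),\qquad\mathbb E\operatorname{dist}(x_N,X^*)^2=O(1/N).$$

*(b) Uniformly over $x_0\in B$ and all schedules in $\mathcal S$,*
$$\mathbb Ef(x_N)-f^*\ge N^{-1/2-o(1)},\qquad\mathbb E\operatorname{dist}(x_N,X^*)^2\ge N^{-o(1)} .$$

**Proof.** (a) All steps are $O(N^{-1/2})$, and $D(0,N)=O(1)$. We use Lemma 7 with $\beta=\varepsilon$, so its failure probability is $O(1/N)$.

By (7) and Lemma 7(i), we have $|z_{t_0}|\le2$ and, with probability $1-O(1/N)$, $\|a_{t_0}\|\le\varepsilon$. Here $t_0$ is the end of a number of cycles that does not depend on $N$. Apply Lemma 7(ii) from time $t_0$.

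By Lemma 4(ii), $G(v_i)\ge|v_i|$, except possibly in the next $n_0$ cycles and in the final stage. By (10), these exceptional periods contribute $O(1/T)$ to $A$. Since $|G(v)|\le C|v|$, with probability $1-O(1/N)$ we have, for all $s\in[t_0,N]$,
$$z_N\le z_s-\frac\varepsilon2A(s,N)-\sum_{i=s}^{N-1}\eta_iV'(z_i)+\frac14 .$$

Take the smallest $s\ge t_0$ such that $z_i\ge-1$ for $s\le i<N$. The terms $V'(z_i)$ are then non-negative. If $s>t_0$, the reversed form of (9) gives $z_s\le-3/4$, so $z_N<0$. If $s=t_0$, then $q_T\ge1/(\lambda^2T)$ and (10) give $\varepsilon A(t_0,N)\ge8$, and again $z_N<0$. Thus $\mathbb P(z_N>0)=O(1/N)$.

By (8), the numbers $E_t=\mathbb E[\|a_t\|^2+\omega(z_t)^2]$ satisfy
$$E_{t+1}\le(1-\lambda\eta_t/2)E_t+m\eta_t^2 .$$
Hence $E_{lT}=O(1/T)$. In the final stage, the contraction factor is $1-2/(T+j)$, and induction gives $E_{lT+j}=O(1/(T+j))$. Therefore,
$$\mathbb E\operatorname{dist}(x_N,X^*)^2\le E_N+4\,\mathbb P(z_N>0)=O(1/N).$$
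Smoothness gives the same rate for $f$.

(b) Define $y$ by $e^{1/y}=\frac12\ln N+\ln\ln N$, so that $y\sim1/\ln\ln N$. Put
$$\beta=y^3,\qquad\theta=\beta^4,\qquad M=2+\frac4\varepsilon,\qquad S=\frac2\lambda\ln\frac{2R}\beta .$$
We shall prove that
$$\mathbb P\big(\|a_N\|\ge\tfrac12\ \text{ or }\ z_N\ge y-2\beta\big)\ge N^{-o(1)} .\tag{16}$$
This gives the distance bound. It also gives the bound on $f$, because $1/(y-3\beta)=1/y+O(y)$ implies
$$\phi(y-2\beta)\ge\beta\,\phi'(y-3\beta)=N^{-1/2-o(1)} .$$

*Step 1: the last stretch of small steps.* Let $n\le N$ be the smallest index such that $\eta_i\le\theta$ for $n\le i<N$ and $D(n,N)\le M$. By (7), $\mathbb E\|a_t\|^2\le C$ for all $t$. For small $\varepsilon$, each event $\|a_t\|\le R$ therefore has probability at least $1/2$. We choose an event and a point $x_n'$ as follows.

- **Case I:** $n=0$. Put $x_n'=x_0$.
- **Case II:** $n>0$ and $\eta_{n-1}>\theta$. Condition on $\|a_n-Re_1\|\le\beta/8$, and put $x_n'=(Re_1,z_n)$. Given the past and $\|a_{n-1}\|\le R$, the vector $a_n$ is Gaussian, with mean of norm at most $R$ and covariance $\eta_{n-1}^2I$. The event thus has probability at least $c\beta^m\exp(-(2R+1)^2/(2\theta^2))=N^{-o(1)}$.
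- **Case III:** $n>0$ and $\eta_{n-1}\le\theta$. Then $D(n,N)\ge M-1$. Condition on $\|a_n\|\le R$, and put $x_n'=x_n$.

*Step 2: relaxation.* Let $x_t'=(a_t',z_t')$ follow gradient descent from $x_n'$ with the same steps. Let $n'$ be the first index with $\sum_{n\le i<n'}\eta_i\ge S$, or $n'=N$ if there is none. Gradient steps are non-expansive under A1, so conditionally on the past at time $n$,
$$\mathbb E\|x_{n'}-x_{n'}'\|^2\le\beta^2/64+m\theta(S+1)\le\beta^2/32$$
for large $N$. With conditional probability at least $7/8$, the distance is at most $\beta/2$. We assume this event.

For small $\varepsilon$ and large $N$, we have $\frac14e^{-\varepsilon(S+1)/4}\ge2y$. In Cases I and II, Lemma 8 therefore gives
$$\|a_{n'}\|\ge\tfrac12\quad\text{or}\quad z_{n'}\ge y .$$
If the steps never sum to $S$, then $D(n,N)\le\theta S<1$. This excludes Case III and proves (16).

Otherwise, (7) gives $\|a_{n'}\|\le Re^{-\lambda S/2}+\beta/2=\beta$. Hence $z_{n'}\ge y$ in Cases I and II, while $D(n',N)\ge M-2=4/\varepsilon$ in Case III.

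*Step 3: the upward drift.* Apply Lemma 7(ii) from time $n'$. The remaining schedule belongs to $\mathcal S$. By Lemma 4(i) and (10), with conditional probability $1-o(1)$,
$$\sum_{i=s}^{N-1}\eta_iF(x_i)\le-2D(s,N)+C\beta\qquad\text{for all }s\in[n',N].$$
Take the smallest $s\ge n'$ such that $z_i<y$ for $s\le i<N$. At these times, $V'(z_i)\le\phi'(y)$. We also have
$$\varepsilon\eta^2-\eta\phi'(y)\ge-\frac{\phi'(y)^2}{4\varepsilon},\qquad N\phi'(y)^2\le(\ln N)^{-2}=o(\beta).$$
Consequently,
$$z_N\ge z_s+\varepsilon D(s,N)-\frac{N\phi'(y)^2}{4\varepsilon}-C\varepsilon\beta\ge z_s+\varepsilon D(s,N)-\beta .$$
If $s>n'$, then (9) gives $z_s\ge y-\theta$. If $s=n'$, then Step 2 gives $z_s\ge y$ or $z_s+\varepsilon D(s,N)\ge2$. In all cases, $z_N\ge y-2\beta$, which proves (16). □

### 3.2. Convergence Results with the PL Condition

Now let $\phi=0$, so that $X^*=\{0\}\times[-1,1]$. Lemma 5 gives $f\ge\frac\lambda4\operatorname{dist}(\cdot,X^*)^2$, and convexity gives $f\le\|\nabla f\|\operatorname{dist}(\cdot,X^*)$. Thus A2 holds with $\mu=\lambda/8$.

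Take $K=K_0$ and
$$g_t=\nabla f(x_t)+\sqrt{\varepsilon w(z_t)}\,(\xi_t,0),\qquad w(z)=\min\{(1+z)_+,3\}.\tag{17}$$
This noise is unbiased and bounded, and its law depends only on $x_t$. It vanishes at exactly one minimizer, $(0,-1)$. Warm restarts will move toward that point, while schedules in $\mathcal S$ move away from it.

Put $w_t=w(z_t)$, $K_1=4K/\lambda$, and
$$\mathcal R=\big\{(a,z):-1<z\le1+\varepsilon,\ \|a\|\le K_1\sqrt{\varepsilon w(z)}\big\}.$$

**Lemma 9.** *The set $\mathcal R$ is invariant under every schedule. If $x_0\in\mathcal R$, then $w_{t+1}\ge(1-\varepsilon)w_t$, and there are random variables $F_t$, with $|F_t|\le C$, such that*
$$w_{t+1}\le w_t\exp(-\varepsilon^2\eta_tF_t),\qquad\text{with equality if }z_t\le1 .\tag{18}$$
*For each $t$ and $\beta\ge1$, with probability at least $1-C/\beta^2$,*
$$\Big|\sum_{i=s}^{t-1}\eta_i\big(F_i-G(v_i)\big)\Big|\le\tfrac12A(s,t)+C\beta\qquad\text{for all }s\le t .\tag{19}$$

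**Proof.** On $\mathcal R$, we have $|F(x)|\le C\varepsilon w$ and $0\le V'\le\varepsilon/2$, and $V'=0$ unless $w>2$. Hence $|w_{t+1}/w_t-1|\le\varepsilon\eta_t$. The reversed form of (9) gives $z_{t+1}\le1+\varepsilon$. By (7), the vectors $u_t=a_t/\sqrt{\varepsilon w_t}$ satisfy
$$\|u_{t+1}\|\le(1+\varepsilon\eta_t)\big[(1-\lambda\eta_t/2)K_1+\eta_tK\big]\le K_1 .$$
This proves invariance. The same bound on $w_{t+1}/w_t$, together with (5), gives
$$\|u_{t+1}-(I-\eta_t\Lambda)u_t+\eta_t\xi_t\|\le C\varepsilon\eta_t(\|u_t\|+\eta_t).$$

With $\hat F_t=F(x_t)/(\varepsilon w_t)$, the update of $z$ reads
$$w_{t+1}=w_t(1-\varepsilon^2\eta_t\hat F_t)-\eta_tV'(z_t).$$
Define $F_t$ by $\exp(-\varepsilon^2\eta_tF_t)=1-\varepsilon^2\eta_t\hat F_t$, with $F_t=\hat F_t$ if $\eta_t=0$. This gives (18).

By (6), homogeneity, and $\|u_t\|\le K_1$, we have $|F_t-\Psi(u_t)|\le C\sqrt\varepsilon\|u_t\|^2$. Thus (12) holds. Finally, $\|u_s-b_s\|\le K_1+K/\lambda$, so Lemma 6 with $\theta=1$ gives (19). □

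**Theorem 2.** *For the problem (3), (17) with $\phi=0$, which satisfies A1–A3, the following hold.*

*(a) Run Algorithm 1 with standard cycles of the fixed length $T_0$ and no final stage. There is $\rho\in(0,1)$ such that, for every $x_0$,*
$$\mathbb Ef(x_N)-f^*=O(\rho^N).$$

*(b) For every $x_0\in\mathcal R$ with $a_0\ne0$, there is $c_0>0$ such that, for every $N$ and every schedule in $\mathcal S$,*
$$\mathbb Ef(x_N)-f^*\ge\frac{c_0}{N+1}.$$

**Proof.** (a) Consider a round of $n$ cycles that starts in $\mathcal R$, and let $X=\sum\eta_iF_i$ over the round. We always have $|X|\le Cn$. Apply (19) with $\beta=\sqrt n$, together with Lemma 4(ii) and (10). With probability at least $1-C/n$, this gives $X\ge cn-C\sqrt n$.

We can therefore fix $n$, independently of $\varepsilon$, such that $\mathbb EX\ge1$. For small $\varepsilon$,
$$\mathbb Ee^{-\varepsilon^2X}\le1-\varepsilon^2+Cn^2\varepsilon^4\le\varrho:=1-\varepsilon^2/2 .$$
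By (18), each such round multiplies $w$ by at most $\varrho$ in conditional expectation.

Now let $x_0$ be arbitrary. By (7),
$$\|a_{t+1}\|\le(1-\lambda\eta_t/2)\|a_t\|+\eta_tK\sqrt{\varepsilon w_t}.\tag{20}$$
After a deterministic time, $\|a_t\|^2\le C\varepsilon$ for all subsequent $t$. After a further deterministic time, (7) gives $|z_t|\le1+\varepsilon$ for all subsequent $t$. We count rounds from the next restart.

Put $U_t=\max\{\|a_t\|^2,K_1^2\varepsilon w_t\}$. Since $w_{t+1}\le w_t+C\varepsilon\|a_t\|^2$, (20) gives $U_{t+1}\le CU_t$. Inside $\mathcal R$, we have $U_t=K_1^2\varepsilon w_t$. Outside $\mathcal R$, we have $U_t=\|a_t\|^2$ and $\|a_{t+1}\|\le(1-\lambda\eta_t/4)\|a_t\|$.

Let $J\le\infty$ be the first round that starts in $\mathcal R$. By these bounds and invariance, $U$ is at most $C\varrho^j$ at the start of each round $j\le J$. From round $J$ on, it contracts by $\varrho$ per round in conditional expectation. Hence $\mathbb EU_t$, and with it $\mathbb Ew_t$, decays geometrically.

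By (8), the numbers $E_t=\mathbb E\operatorname{dist}(x_t,X^*)^2$ satisfy
$$E_{t+1}\le(1-\lambda\eta_t/2)E_t+m\varepsilon\,\mathbb Ew_t .$$
The contraction factors multiply to at most $e^{-1/2}$ over each cycle. Thus $E_t$ decays geometrically, and smoothness proves (a).

(b) Fix $t$. By Lemma 4(i) and (19), with probability at least $1/2$ we have $\sum_{i=s}^{t-1}\eta_iF_i\le C$ for all $s\le t$. Take the smallest $s$ such that $z_i\le1$ for $s\le i<t$. Either $s=0$, or $w_s\ge2(1-\varepsilon)\ge1$.

Equality in (18) then gives $w_t\ge c\min\{w_0,1\}$. Hence $\mathbb Ew_t$ is bounded below, uniformly over $t$ and the schedule. By (7), the numbers $p_t=\mathbb E\|a_t\|^2$ satisfy
$$p_{t+1}\ge(1-\eta_t)p_t+c_1\eta_t^2,\tag{21}$$
where $c_1>0$ depends only on the problem and $x_0$.

Put $c_2=\min\{\|a_0\|^2,2c_1\}$. If $p_t\ge c_2/(t+1)$, then minimizing over $\eta_t$ gives
$$p_{t+1}\ge\frac{c_2}{t+1}-\frac{c_2^2}{4c_1(t+1)^2}\ge\frac{c_2}{t+2}.$$
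Induction and $f\ge\frac\lambda4\|a\|^2$ complete the proof. □

## 4. Results and Discussion

### 4.1. Comparison of Step Sizes

Combining Lemma 1 with the two theorems gives the following comparison.

**Corollary 1.** *Let $h$ be a non-constant profile and $j\ge1$. The problems in Theorems 1 and 2 can be chosen so that their lower bounds hold for all schedules with at most $j$ monotone pieces. If $h$ decreases strictly from $1$ to $0$, they can simultaneously be made to hold for Algorithm 1 with any profile from a given finite list of other such profiles, for every peak, cycle length, number of cycles, and final stage with steps in $[0,1]$.*

**Proof.** Take $k=3j$ and the smallest of the finitely many values of $\delta$ supplied by Lemma 1. □

For the sine profile, the excluded competitors include constant, polynomial, exponential, and stagewise decay, warm-up followed by decay, and cosine restarts with identical cycles. On a different pair of problems, the roles of sine and cosine are exchanged.

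The exponents in the lower bounds for $f$ cannot be improved, since decreasing schedules attain $O(1/\sqrt N)$ under A1 and A3 [8,9], and $O(1/N)$ under A1–A3 [10]. The rate in Theorem 1(a) is also optimal among all schedules on that problem when $a_0\ne0$, because (21) holds there with $c_1=m$.

The bound on the steps is not an artifact of a loose value of $L$. Adding a noiseless coordinate $r$ with loss $r^2$ preserves both theorems and makes the smallest Lipschitz constant equal to $2$. The permitted interval $[0,1]$ is then $[0,2/L]$.

### 4.2. Two Cases Without Such a Gain

The following elementary observations, for which we claim no novelty, explain why the effect is absent from two common models.

**Proposition 1.** *(i) For a convex quadratic satisfying A1 and unbiased noise of fixed conditional covariance, sorting a schedule into non-increasing order does not increase the final expected error.*

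*(ii) Assume A1 and no noise, and let $0<\tau<\Delta$. If one schedule of length $N$ reaches error $\tau$ from every point of $\{f-f^*\le\Delta\}$, then the constant step $1$ reaches error $2\tau$ from these points in $\lceil2N\ln(\Delta/\tau)\rceil$ steps.*

**Proof.** (i) In an eigendirection with curvature $\nu$, the consecutive steps $\eta,\eta'$ add variance proportional to $\eta^2(1-\nu\eta')^2+\eta'^2$. This exceeds the value for the opposite order by $2\nu\eta\eta'(\eta'-\eta)$. All other terms are unchanged, so adjacent exchanges prove the claim.

(ii) Gradient norms do not increase along the iteration. By convexity, $N$ steps from $x$ reduce $f$ by at most $N\|\nabla f(x)\|^2$. Hence $\|\nabla f\|^2\ge(f-f^*-\tau)/N$ on the sublevel set. By the descent lemma, a unit step multiplies $(f-f^*-\tau)_+$ by at most $1-1/(2N)$. □

### 4.3. Limitations

The objectives are built for the given profile. They have Lipschitz gradients but need not be twice differentiable, and their dimension comes from a compactness argument. The results do not predict which schedule is best on a given dataset, and we report no experiments.

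In both problems, one coordinate receives no noise. The linear rate in Theorem 2 also uses a noise amplitude that vanishes like a square root at one minimizer. The lower bounds do not cover averaged iterates, momentum, steps longer than those stated, or feedback rules such as Adam and Armijo search.

## 5. Conclusions

Warm restarts do not need local minima or long steps to change the convergence rate of SGD. For every continuous non-constant profile, we constructed a convex problem with additive Gaussian noise on which restarts and a final decay improve the last-iterate rate from $N^{-1/2-o(1)}$ to $O(1/N)$. On a convex PL problem with state-dependent noise, restarts improve $\Theta(1/N)$ to a linear rate. Both comparisons are with the best predetermined non-increasing short-step schedule, and on these problems a faster schedule must imitate the given cycles.

It remains open whether a fixed finite-dimensional convex problem with isotropic additive noise admits a similar separation, and whether the mechanism occurs in standard learning models.
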